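\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bw{\mathbf{w}}
\def\bu{\mathbf{u}}
\def\bg{\mathbf{g}}
\def\bbx{\bar{\mathbf{x}}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\O{\mathcal{O}}
\def\avg{\frac1n\sum_{i=1}^n}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Local Steps Remove the Communication Cost of Non-Convexity\\ for Quasar-Convex Over-Parameterized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth convex losses and arbitrarily heterogeneous data, local steps do not reduce the worst-case number of communication rounds, even if the model interpolates the data. We show that they do for a standard class of non-convex losses. Suppose that the local losses are $L$-smooth and $\gamma$-quasar-convex about a common minimizer within distance $B$ of the initial point, and make no similarity assumption. We give a local method that reaches error $\epsilon$ in $\O(\sqrt{LB^2/\epsilon})$ rounds. This number does not depend on $\gamma$ and is optimal even for convex losses, whereas every minibatch method needs $\Omega(\gamma^{-1}\sqrt{LB^2/\epsilon})$ rounds. With exact gradients, $R$ rounds and $K$ local steps, the minimax error is of order $LB^2\min\{1,R^{-2}+(\gamma KR)^{-2}\}$. With stochastic gradients on $n$ nodes, we determine it up to a factor $\log^2n$ in one term. Plain Local SGD also needs a number of rounds that is free of $\gamma$. The gain disappears if only the average loss is quasar-convex. Finally, our method merges independently trained models in $\O(\sqrt{LB^2/\epsilon})$ rounds under a much weaker condition, which allows spurious local minima. For smooth classifiers with the squared hinge loss, it suffices that the local solution sets are non-degenerate and star-shaped about a common point.
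\end{abstract}

\section{Introduction}

Communication is often the main cost of training a model on data held by many nodes. Between two communication rounds, a node can spend $K$ gradient evaluations in two ways. Minibatch SGD evaluates them all at the current global model. Local SGD \citep{mcmahan2017,stich2019} uses them for $K$ successive updates. The second choice is popular in practice, and a central question of the theory is when it is better.

For smooth problems, the usual answer is that the nodes must have similar gradients or Hessians \citep{woodworth2020,patel2026}. Without similarity, Accelerated Minibatch SGD is optimal for convex losses, even when the nodes share a minimizer \citep{patel2024}.

\citet{qin2024} proposed another explanation: modern models are over-parameterized and fit all the data simultaneously. With $T=KR$ iterations in $R$ rounds, they proved an $\O(1/T)$ rate for convex losses that satisfy a similarity condition. Without that condition, and for non-convex losses under strong growth, their rate is $\O(1/R)$ for every $K$. Yet local steps clearly helped in the later phase of their experiment with a neural network, whose data had been split by label. They left the benefit of local steps for non-convex over-parameterized models as an open problem.

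We prove such a benefit for quasar-convex losses and determine its size. Non-convexity turns out to be its source. A non-convex loss can require a long sequence of dependent gradient steps, and a minibatch method pays one round for each of them. Under interpolation, the nodes can take these steps on their own, however different their data are. Reconciling the results then takes no more rounds than solving a convex problem.

\subsection{Related Works}

The closest work is \citet{qin2024}. Their convex analysis allows a stepsize that does not shrink with $K$ (see also \citealp{zhang2021}), and it counts the disagreement removed by averaging as progress. We use this idea in Theorem~\ref{thm:lsgd}. \citet{novoselov2026} study the minimax complexity of convex federated optimization under interpolation in several oracle models. Local computation is also known to remove the communication cost of \emph{non-smoothness} in convex problems \citep{scaman2018,lan2020}.

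Quasar-convexity arises in learning linear dynamical systems \citep{hardt2018} and generalized linear models \citep{foster2018,wang2023}. \citet{gower2021} analyze SGD on this class under interpolation. On one machine, \citet{hinder2020} prove a lower bound of order $\gamma^{-1}\sqrt{LB^2/\epsilon}$ gradients for deterministic methods and match it up to a logarithm. \citet{wang2023} remove the logarithm with the randomized, continuized acceleration of \citet{even2021}, and \citet{kuruzov2026} bring continuized quasar-convex acceleration to networks. The best round complexity we know of for our problem is $\O(\gamma^{-1}\sqrt{LB^2/\epsilon})$, obtained by running an accelerated method on the average loss.

Our algorithm uses several known ingredients. It ties local models to a global one by a quadratic penalty \citep{zhang2015,hanzely2020} whose weight increases \citep{li2020}. It applies accelerated block coordinate descent with non-uniform sampling \citep{allenzhu2016,hanzely2023}, in continuized form, with separate clocks for computation and communication \citep{nabli2023}. Our lower bounds adapt the chain of \citet{hinder2020}. They combine it with the splitting of \citet{arjevani2015} and the rotated, randomly revealed chains of \citet{arjevani2023} and \citet{woodworth2021}.

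\subsection{Contributions and Organization}

Write $\kappa=LB^2/\epsilon$. None of the following results assumes data similarity.
\begin{itemize}
\item Local SGD has error $\O(LB^2/R+LB^2/(\gamma^2T))$ when the sample losses are $L$-smooth. It thus has a $1/T$ rate for all $K\le\gamma^{-2}$, and $\O(\kappa)$ rounds suffice for every $\gamma$ (Theorem~\ref{thm:lsgd}).
\item An accelerated local method uses $\O(\sqrt\kappa)$ rounds and $\O(\sqrt\kappa/\gamma)$ exact gradients per node. It also handles stochastic gradients (Theorem~\ref{thm:acc}).
\item Given local solutions, the same method merges them in $\O(\sqrt\kappa)$ rounds without quasar-convexity (Theorem~\ref{thm:merge} and Corollary~\ref{cor:star}).
\item Lower bounds for all randomized algorithms give the minimax rate. They show that the saving requires both sequential local steps and an assumption on the individual losses (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}).
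\end{itemize}

\begin{table}[t]
\centering
\caption{Rounds needed for error $\epsilon$ under interpolation and arbitrary heterogeneity, for large $\kappa=LB^2/\epsilon$ and sufficiently large $K$. QC stands for $\gamma$-quasar-convex.}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Objective & Algorithm & Rounds & References\\ \hline
each $f_i$ convex & Local SGD & $\O(\kappa)$ & \citet{qin2024}\\ \hline
each $f_i$ convex & best zero-respecting & $\Theta(\sqrt\kappa)$ & \citet{patel2024}\\ \hline
each $f_i$ QC & accelerated gradient & $\O(\sqrt\kappa/\gamma)$ & \citet{wang2023}\\ \hline
each $f_i$ QC & Local SGD & $\O(\kappa)$ & \textbf{This work}\\ \hline
each $f_i$ QC & best algorithm & $\Theta(\sqrt\kappa)$ & \textbf{This work}\\ \hline
each $f_i$ QC & any minibatch method & $\Omega(\sqrt\kappa/\gamma)$ & \textbf{This work}\\ \hline
only $f$ QC & any algorithm & $\Omega(\sqrt\kappa/\gamma)$ & \textbf{This work}\\ \hline
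\end{tabular}
\end{table}

The main new step is a potential function that gives separate weights to the local losses and to the disagreement. The first weight can grow only at exponential rate $\gamma$. The disagreement is a quadratic that vanishes at the common minimizer, so its weight can grow at rate $2$ whatever $\gamma$ is. The frequency of communication is determined by the second weight alone.

Section~\ref{sec:setup} gives the assumptions and the class of algorithms. Section~\ref{sec:main} states the upper and lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Problem Formulation}\label{sec:setup}

There are $n$ nodes, which start from a common point $\bx^0$ and want to solve
\begin{equation}
\min_{\bx\in\R^d}\ f(\bx):=\avg f_i(\bx).
\end{equation}
A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\O$, $\Omega$ and $\Theta$ hide only universal constants.

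\begin{assumption}[Smoothness and interpolation]\label{as:smooth}
Each $f_i$ is nonnegative and $L$-smooth. There is a point $\bx^*$ with $\|\bx^0-\bx^*\|\le B$ and $f_i(\bx^*)=0$ for all $i$.
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
A query of node $i$ at $\bx$ uses fresh randomness and returns an unbiased estimate $\bg_i(\bx)$ of $\nabla f_i(\bx)$ with
$\E\|\bg_i(\bx)-\nabla f_i(\bx)\|^2\le2\nu f_i(\bx)$.
\end{assumption}

Exact gradients correspond to $\nu=0$. If $f_i=\E_\xi f_i(\cdot,\xi)$ for nonnegative $L$-smooth sample losses, then sample gradients satisfy Assumption~\ref{as:noise} with $\nu=L$, by Proposition~\ref{prop:basic}.

\begin{assumption}[Quasar-convexity with parameter $\gamma$]\label{as:qc}
For all $i$ and $\bx$,
\begin{equation}\label{eq:qc}
\langle\nabla f_i(\bx),\bx-\bx^*\rangle\ge\gamma f_i(\bx).
\end{equation}
\end{assumption}

We take $\gamma\in(0,1]$, except in Section~\ref{sec:merge}. Convex losses satisfy \eqref{eq:qc} with $\gamma=1$, and smaller values allow stronger non-convexity. The condition concerns only one common minimizer. The sets of local minimizers may be non-convex and very different from each other.

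For example, consider the sample loss $\frac12(\sigma(\langle\xi,\bx\rangle)-\sigma(\langle\xi,\bx^*\rangle))^2$ of a neuron with $\gamma/2\le\sigma'\le1$. It satisfies \eqref{eq:qc}, because $(\sigma(s)-\sigma(t))(s-t)\ge(\sigma(s)-\sigma(t))^2$. Hence Assumption~\ref{as:qc} holds for every way of dividing such samples among the nodes.

\begin{definition}\label{def:alg}
A \emph{$(K,R)$-algorithm} runs for $R$ rounds, and each node makes $K$ queries per round. A query may depend on a shared random seed, on all answers from earlier rounds, and on the same node's earlier answers in the current round. The output is any function of the seed and the answers. A \emph{minibatch method} is a $(K,R)$-algorithm whose queries do not depend on answers from the current round. We write $T=KR$.
\end{definition}

Minibatch methods include Minibatch SGD and its accelerated variants, and they may query $nK$ different points in a round. The definition does not limit message sizes, but our algorithms average only one vector per round.

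\section{Convergence of Local Methods}\label{sec:main}

\subsection{Convergence Rate Analysis}

In round $r=0,\dots,R-1$ of Local SGD, node $i$ starts from $\bx_i^{r,0}=\bbx^r$ and takes the steps $\bx_i^{r,k+1}=\bx_i^{r,k}-\eta\bg_i(\bx_i^{r,k})$. The server then sets $\bbx^{r+1}=\avg\bx_i^{r,K}$. Here $\bbx^0=\bx^0$.

\begin{theorem}[Local SGD]\label{thm:lsgd}
Under Assumptions~\ref{as:smooth}--\ref{as:qc}, Local SGD with $\eta=\frac{\gamma}{2(L+\nu)}$ satisfies, for every $K$ and $R$,
\[
\frac1R\sum_{r=1}^R\E f(\bbx^r)\le\frac{LB^2}{R}+\frac{4(L+\nu)B^2}{\gamma^2KR}.
\]
\end{theorem}

The parameter $\gamma$ appears only in the term that local steps reduce. For $\nu\le L$ and $K\ge\gamma^{-2}$, the error is at most $9LB^2/R$. After $R=\lceil1/\gamma\rceil$ rounds it is therefore $\O(\gamma LB^2)$. Theorem~\ref{thm:lower} shows that every minibatch method still has worst-case error $\Omega(LB^2)$ at that point.

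To obtain the optimal dependence on $R$, we use Algorithm~\ref{alg:acc}. It has a global model $\by$, local models $\bx_i$, and auxiliary vectors $\bw$ and $\bz_i$. Its parameters are positive $C^1$ functions $a,b,\lambda$ on a time interval $[-t_0,0]$. The function $a$ weights the losses and $b$ weights the disagreement.

\begin{algorithm}[t]
\caption{Accelerated local method with two clocks}\label{alg:acc}
\begin{algorithmic}[1]
\State \textbf{Input:} initial models $\bu_1,\dots,\bu_n$ and schedules $a,b,\lambda$ on $[-t_0,0]$.
\State Set $\bx_i=\bz_i=\bu_i$ and $\by=\bw=\avg\bu_i$.
\State Draw independent Poisson processes of \emph{local times}, with rate $\lambda(t)$, and \emph{communication times}, with rate $\sqrt{b(t)}$. All nodes share these times.
\For{each of these times $t$, in increasing order}
\State With $\tau$ the time elapsed since the previous event (or the start), set
\Statex \hspace{4em}$\bx_i\gets\bz_i+e^{-\tau}(\bx_i-\bz_i)$ for all $i$, and $\by\gets\bw+e^{-\tau}(\by-\bw)$.
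\If{$t$ is a local time}
\State Each node computes $\mathbf v_i=a(t)\bg_i(\bx_i)+b(t)(\bx_i-\by)$.
\State $\bx_i\gets\bx_i-\mathbf v_i/\lambda(t)^2$ and $\bz_i\gets\bz_i-\mathbf v_i/\lambda(t)$.
\Else
\State The server computes and broadcasts $\bbx=\avg\bx_i$.
\State $\bw\gets\bw-\sqrt{b(t)}\,(\by-\bbx)$, and then $\by\gets\bbx$.
\EndIf
\EndFor
\State Advance to time $0$ as in line 5 and \textbf{return} $\by$.
\end{algorithmic}
\end{algorithm}

Every node keeps its own copy of $(\by,\bw)$, so local times require no communication. The continuous time variable only generates the coefficients, and there is no discretization error.

\begin{theorem}[Accelerated local method]\label{thm:acc}
Let Assumptions~\ref{as:smooth}--\ref{as:qc} hold, and let $A>1/L$. Run Algorithm~\ref{alg:acc} from $\bu_i=\bx^0$ with
\[
t_0=\frac2\gamma\log(LA),\qquad a(t)=Ae^{\gamma t/2},\qquad b(t)=LAe^{2t},\qquad \lambda=\sqrt{2La}+\frac{4\nu a}{\gamma}.
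\]
Then $\E f(\by)\le3B^2/A$. The expected number of communications is at most $\sqrt{LA}$, and the expected number of queries per node is at most $4\sqrt{2LA}/\gamma+8\nu A/\gamma^2$. Consequently, for every $K$ and $R$ there is a $(K,R)$-algorithm whose output $\hat\bx$ satisfies
\begin{equation}\label{eq:upper}
\E f(\hat\bx)=\O\Big(\frac{LB^2}{R^2}+\frac{LB^2}{\gamma^2T^2}+\frac{\nu B^2}{\gamma^2T}\Big).
\end{equation}
\end{theorem}

Take $A=3B^2/\epsilon$ and $\nu=0$. Each node then computes $\O(\sqrt\kappa/\gamma)$ gradients, the same order as an accelerated method that communicates after every step. The number of rounds is only $\O(\sqrt\kappa)$.

\subsection{Merging Independently Trained Models}\label{sec:merge}

In Theorem~\ref{thm:acc}, the expected number of communications before time $-\frac12\log(LA)$ is at most one. The method essentially trains each model alone and then merges the results. The merging stage needs much less than quasar-convexity.

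Inequality \eqref{eq:qc} says that $s\mapsto s^{-\gamma}f_i(\bx^*+s(\bx-\bx^*))$ is nondecreasing for $s>0$. This makes sense for every real $\gamma$. For $\gamma=0$, it says that the sublevel sets of $f_i$ are star-shaped about $\bx^*$. For $\gamma<0$, the zero set is still star-shaped, but there may be barriers and spurious local minima elsewhere.

\begin{theorem}[Merging]\label{thm:merge}
Let Assumption~\ref{as:smooth} hold, let gradients be exact, and let \eqref{eq:qc} hold with $\gamma=-\beta\le0$. Let $\kappa=LB^2/\epsilon>1$, and suppose that the nodes hold models with
\[
\avg f_i(\bu_i)\le\epsilon\kappa^{-\beta/2},\qquad\avg\|\bu_i-\bx^*\|^2\le B^2.
\]
Run Algorithm~\ref{alg:acc} with $t_0=\frac12\log\kappa$, $a(t)=(B^2/\epsilon)e^{-\beta t}$, $b(t)=\kappa e^{2t}$ and $\lambda=\sqrt{2La}$. Then $\E f(\by)\le4\epsilon$. After the initial averaging, it uses in expectation at most $\sqrt\kappa$ communications and $\kappa^{1/2+\beta/4}\log\kappa$ queries per node.
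\end{theorem}

The models $\bu_i$ may come from any training procedure, and $\beta$ affects only the local work. This lets us state a result in terms of solution sets. Write $\mathcal B_\rho$ for the closed ball of radius $\rho$ around $\bx^0$.

\begin{corollary}[Star-shaped solution sets]\label{cor:star}
Let $f_i(\bx)=\frac1{N_i}\sum_{j=1}^{N_i}(1-q_{ij}(\bx))_+^2$, where the margins $q_{ij}$ are arbitrary $C^2$ functions. Let $L$ be a smoothness constant of the $f_i$ on $\mathcal B_{3B}$, and let $X_i=\{\bx\in\mathcal B_{4B}:f_i(\bx)=0\}$. Suppose that
\begin{enumerate}
\item[(i)] all the sets $X_i$ are star-shaped about one point $\bx^*\in\mathcal B_B$;
\item[(ii)] at each $\bx\in X_i$, the gradients $\nabla q_{ij}(\bx)$ with $q_{ij}(\bx)=1$ are linearly independent.
\end{enumerate}
Then \eqref{eq:qc} holds on $\mathcal B_{3B}$ with $\gamma=-\beta$ for some finite $\beta\ge0$. Given such a $\beta$, any local solutions $\bu_i\in X_i\cap\mathcal B_B$, and $0<\epsilon<LB^2$, the nodes can find $\hat\bx$ with $\E f(\hat\bx)\le\epsilon$. In expectation, this takes $\O(\sqrt{LB^2/\epsilon})$ rounds of averaging and a number of local loss and gradient evaluations that is polynomial in $LB^2/\epsilon$, with degree depending on $\beta$.
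\end{corollary}

The corollary applies to smooth networks of any depth that satisfy (i) and (ii). Condition (ii) holds when each node's tangent kernel matrix is invertible at its solutions. There is evidence of star-shaped solution sets for the negative perceptron \citep{annesi2023} and, modulo permutations, for deep networks \citep{sonthalia2024}. Condition (i) asks for more than those works suggest, since the center is shared by the nodes and no permutations are allowed. The algorithm does not need to know the center.

\subsection{Lower Bounds for the Convergence Rate}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal $c>0$ such that the following holds for all $n\ge2$, $K,R\ge1$, $L,B>0$, $\nu\ge0$ and $\gamma\in(0,1]$, in sufficiently large dimension $d$.
\begin{enumerate}
\item[(a)] For every $(K,R)$-algorithm, some instance satisfying Assumptions~\ref{as:smooth}--\ref{as:qc} has
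\[
\E f(\hat\bx)\ge cB^2\min\Big\{L,\ \frac{L}{R^2}+\frac{L}{\gamma^2T^2}+\frac{\nu}{\gamma^2nT}+\min\Big\{\frac{L}{\gamma^2R^2\log^2n},\frac{\nu}{\gamma^2T}\Big\}\Big\}.
\]
\item[(b)] For every minibatch method, some such instance has
\begin{equation}\label{eq:mb}
\E f(\hat\bx)\ge cB^2\min\Big\{L,\ \frac{L}{\gamma^2R^2}+\frac{\nu}{\gamma^2nT}\Big\}.
\end{equation}
\item[(c)] Weaken Assumption~\ref{as:qc} so that $f$ satisfies \eqref{eq:qc} with parameter $\gamma$ and each $f_i$ satisfies it with parameter $0$. Then for every $(K,R)$-algorithm, some instance satisfies \eqref{eq:mb}.
\end{enumerate}
\end{theorem}

The bounds in (b) and (c) are tight. Indeed, the average of $nK$ queries at one point is an oracle for $f$ with noise parameter $\nu/(nK)$. Applying \eqref{eq:upper} to a single node with this oracle and one query per round gives a minibatch method with error $\O(LB^2/(\gamma^2R^2)+\nu B^2/(\gamma^2nT))$. Returning $\bx^0$ gives error at most $LB^2/2$. The best of these two bounds and \eqref{eq:upper} yields the following.

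\begin{corollary}[Minimax rate]\label{cor:minimax}
For $n\ge2$ and exact gradients, the minimax error of $(K,R)$-algorithms under Assumptions~\ref{as:smooth} and~\ref{as:qc}, in the worst case over the dimension, is
\[
\Theta\Big(LB^2\min\Big\{1,\ \frac1{R^2}+\frac1{\gamma^2K^2R^2}\Big\}\Big).
\]
For every $\nu\ge0$, the expression in Theorem~\ref{thm:lower}(a) with $\log^2n$ deleted is achievable up to a universal constant.
\end{corollary}

Thus, for exact gradients and small $\epsilon$, the optimal number of rounds is $\Theta(\sqrt\kappa\,(1+\frac1{\gamma K}))$. Taking $K$ local steps divides it by $\Theta(\min\{K,1/\gamma\})$. The absence of a gain for convex losses is the case $\gamma=1$ of this formula.

\section{Conclusion}\label{sec:conclusion}

For quasar-convex over-parameterized models, local steps reduce the number of rounds to that of a convex problem, with no assumption of data similarity. Minibatch methods cannot do this. The same number of rounds suffices to merge local solutions under a star-shapedness condition.

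Several questions remain. Our results are theoretical, and we have not shown that the network in the experiments of \citet{qin2024} satisfies our geometric assumptions. The stochastic bounds differ by $\log^2n$ in one term. The noise terms in the lower bounds use general oracles satisfying Assumption~\ref{as:noise}, and they might improve when every sample loss is $L$-smooth. It would also be useful to adapt to unknown $\gamma$ or $\beta$, and to allow partial participation.

\appendix
\section{Proof of Theorems}\label{sec:proofs}

By translation we assume that $\bx^0=0$.

\subsection{Preliminary Propositions}

\begin{proposition}\label{prop:basic}
If $h\ge0$ is $L$-smooth on $\R^d$, then $\|\nabla h\|^2\le2Lh$. Under Assumption~\ref{as:smooth}, we have $f(\bx^0)\le LB^2/2$. Moreover, for all $\by$ and all $\bx_1,\dots,\bx_n$ with mean $\bbx$,
\begin{align}
f(\by)&\le\avg\big[2f_i(\bx_i)+L\|\bx_i-\by\|^2\big],\label{eq:glue}\\
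\avg\|\bx_i-\by\|^2&=\avg\|\bx_i-\bbx\|^2+\|\bbx-\by\|^2.\label{eq:var}
\end{align}
\end{proposition}

\begin{proof}
The first claim follows from $0\le h(\bx-\nabla h(\bx)/L)\le h(\bx)-\|\nabla h(\bx)\|^2/(2L)$. The second follows from smoothness at $\bx^*$. By smoothness and Young's inequality,
\[
f_i(\by)\le f_i(\bx_i)+\frac{\|\nabla f_i(\bx_i)\|^2}{2L}+L\|\by-\bx_i\|^2,
\]
which gives \eqref{eq:glue}. Expanding the squares gives \eqref{eq:var}.
\end{proof}

The next proposition extends a function from a ball to the whole space. Fix a smooth nondecreasing $\chi_0$ that equals $0$ on $(-\infty,2]$, equals $1$ on $[3,\infty)$, and has $\chi_0'\le2$. Put $\chi(\bx)=\chi_0(\|\bx\|/B)$ and
\[
(\mathcal E_{L,B}h)(\bx)=(1-\chi(\bx))h(\bx)+2L\chi(\bx)\|\bx\|^2.
\]

\begin{proposition}\label{prop:extend}
There is a universal $\Lambda\ge7$ with the following property. Let $h\ge0$ be $L$-smooth on $\mathcal B_{3B}$, with $h(\bx^*)=0$ and $\|\bx^*\|\le B$. Then $\mathcal E_{L,B}h$ is nonnegative, is $\Lambda L$-smooth on $\R^d$, equals $h$ on $\mathcal B_{2B}$, and is at least $h$ on $\mathcal B_{3B}$. If $h$ satisfies \eqref{eq:qc} on $\mathcal B_{3B}$ for a real $\gamma\le1$, then $\mathcal E_{L,B}h$ satisfies it on $\R^d$.
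\end{proposition}

\begin{proof}
On $\mathcal B_{3B}$, write $\mathcal E_{L,B}h=h+\chi\psi$ with $\psi=2L\|\bx\|^2-h$. There $|\psi|=\O(LB^2)$, $\|\nabla\psi\|=\O(LB)$, and $\psi$ is $5L$-smooth. The first two derivatives of $\chi$ are $\O(1/B)$ and $\O(1/B^2)$. By the product rule, the gradient of the extension is $\O(L)$-Lipschitz on the ball. On the boundary and outside it equals $4L\bx$. This proves smoothness.

If $2B\le\|\bx\|\le3B$, then $h(\bx)\le\frac L2\|\bx-\bx^*\|^2\le\frac98L\|\bx\|^2$, so $\psi(\bx)\ge0$. This gives the comparison with $h$. Finally, $\langle\bx,\bx-\bx^*\rangle\ge\frac12\|\bx\|^2$ whenever $\|\bx\|\ge2B$. Hence the term $\psi\langle\nabla\chi,\bx-\bx^*\rangle$ is nonnegative, and
\[
\langle\nabla\mathcal E_{L,B}h,\bx-\bx^*\rangle\ge(1-\chi)\gamma h+2L\chi\|\bx\|^2\ge\gamma\,\mathcal E_{L,B}h.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lsgd}}

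Consider one step $\bx^+=\bx-\eta\bg_i(\bx)$. By Assumption~\ref{as:noise} and Proposition~\ref{prop:basic}, $\E\|\bg_i(\bx)\|^2\le2(L+\nu)f_i(\bx)$. Inequality \eqref{eq:qc} and the choice of $\eta$ give
\begin{equation}\label{eq:fejer}
\E\|\bx^+-\bx^*\|^2\le\|\bx-\bx^*\|^2-\big(2\eta\gamma-2\eta^2(L+\nu)\big)f_i(\bx)=\|\bx-\bx^*\|^2-\eta\gamma f_i(\bx).
\end{equation}
By smoothness,
\begin{equation}\label{eq:slow}
\E f_i(\bx^+)\le f_i(\bx)-\eta\Big(1-\frac{L\eta}2\Big)\|\nabla f_i(\bx)\|^2+L\nu\eta^2f_i(\bx)\le(1+L\nu\eta^2)f_i(\bx).
\end{equation}

Fix a round $r$, and define
\[
D_r=\E\|\bbx^r-\bx^*\|^2,\quad h_k=\avg\E f_i(\bx_i^{r,k}),\quad S=\sum_{k=0}^{K-1}h_k,\quad V=\avg\E\|\bx_i^{r,K}-\bbx^{r+1}\|^2.
\]
Summing \eqref{eq:fejer} over the round and using \eqref{eq:var} gives $\eta\gamma S+V\le D_r-D_{r+1}$. Summing \eqref{eq:slow} gives $h_K\le h_k+L\nu\eta^2S$ for every $k<K$. Averaging over $k$, we get $h_K\le(1/K+L\nu\eta^2)S$. Since $2\nu\eta\le\gamma$, inequality \eqref{eq:glue} yields
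\[
\E f(\bbx^{r+1})\le2h_K+LV\le\frac{2S}K+L(\eta\gamma S+V)\le\Big(\frac2{\eta\gamma K}+L\Big)(D_r-D_{r+1}).
\]
Summing over $r$ and using $D_0\le B^2$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:acc}}

Between events, the state of Algorithm~\ref{alg:acc} follows $\dot\bx_i=\bz_i-\bx_i$ and $\dot\by=\bw-\by$, with $\bz_i$ and $\bw$ constant. Define
\[
h=\avg f_i(\bx_i),\qquad V=\avg\|\bx_i-\by\|^2,\qquad
\Psi=ah+\frac b2V+\frac1{2n}\sum_{i=1}^n\|\bz_i-\bx^*\|^2+\frac12\|\bw-\bx^*\|^2.
\]

\begin{lemma}\label{lem:potential}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let \eqref{eq:qc} hold for some real $\gamma$. Suppose that
\begin{equation}\label{eq:schedule}
\lambda^2\ge La+b,\qquad a'\le\gamma a-\frac{2\nu a^2}{\lambda},\qquad b'\le2b,\qquad b(0)=La(0).
\end{equation}
Then the output of Algorithm~\ref{alg:acc} satisfies $\E f(\by)\le2\Psi(-t_0)/a(0)$.
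\end{lemma}

\begin{proof}
Put $G_i=a\nabla f_i(\bx_i)+b(\bx_i-\by)$ and $G_0=b(\by-\bbx)$. We compute the three ways in which $\Psi$ changes.

\emph{Between events.} Differentiating along the flow gives
\[
\dot\Psi=a'h+\frac{b'}2V+\avg\langle G_i,\bz_i-\bx_i\rangle+\langle G_0,\bw-\by\rangle.
\]

\emph{At a local time.} We have $\E\mathbf v_i=G_i$ and $\E\|\mathbf v_i\|^2\le\|G_i\|^2+2\nu a^2f_i(\bx_i)$. The function $af_i(\cdot)+\frac b2\|\cdot-\by\|^2$ is $\lambda^2$-smooth and has gradient $G_i$ at $\bx_i$. Its expected change is therefore at most
\[
-\frac{\|G_i\|^2}{\lambda^2}+\frac{\E\|\mathbf v_i\|^2}{2\lambda^2}.
\]
The expected change of $\frac12\|\bz_i-\bx^*\|^2$ is $-\langle G_i,\bz_i-\bx^*\rangle/\lambda+\E\|\mathbf v_i\|^2/(2\lambda^2)$. Adding these, the expected jump $\Delta_{\rm loc}$ of $\Psi$ satisfies
\[
\lambda\Delta_{\rm loc}\le-\avg\langle G_i,\bz_i-\bx^*\rangle+\frac{2\nu a^2}{\lambda}h.
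\]

\emph{At a communication time.} By \eqref{eq:var}, the term $\frac b2V$ decreases by $\frac b2\|\by-\bbx\|^2$. The term $\frac12\|\bw-\bx^*\|^2$ changes by $-\langle G_0,\bw-\bx^*\rangle/\sqrt b+\frac b2\|\by-\bbx\|^2$. Thus the jump $\Delta_{\rm com}$ satisfies
\[
\sqrt b\,\Delta_{\rm com}=-\langle G_0,\bw-\bx^*\rangle.
\]

When we add the three contributions, $\bz_i$ and $\bw$ cancel. Because all nodes use the same $\bx^*$, the remaining inner products satisfy
\[
\avg\langle G_i,\bx_i-\bx^*\rangle+\langle G_0,\by-\bx^*\rangle
=\frac an\sum_{i=1}^n\langle\nabla f_i(\bx_i),\bx_i-\bx^*\rangle+bV\ge\gamma ah+bV.
\]
By \eqref{eq:schedule}, at every state and time,
\begin{equation}\label{eq:drift}
\dot\Psi+\lambda\Delta_{\rm loc}+\sqrt b\,\Delta_{\rm com}\le\Big(a'-\gamma a+\frac{2\nu a^2}\lambda\Big)h+\Big(\frac{b'}2-b\Big)V\le0.
\end{equation}

Let $\Psi_0=\Psi(-t_0)$. Let $\Psi_j$ be the value just after the $j$th event, or $\Psi(0)$ if there are fewer than $j$ events. Condition on the history up to the $j$th event, at time $s$. Until the next event the state follows a deterministic curve. The probability of no event in $(s,t]$ is $P(t)=\exp(-\int_s^t(\lambda+\sqrt b))$. Hence the conditional expectation of $\Psi_{j+1}-\Psi_j$ is
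\[
\int_s^0P(t)\big(\dot\Psi+\lambda\Delta_{\rm loc}+\sqrt b\,\Delta_{\rm com}\big)\,dt,
\]
with the integrand evaluated along that curve. By \eqref{eq:drift}, $(\Psi_j)$ is a nonnegative supermartingale. There are finitely many events almost surely, so Fatou's lemma gives $\E\Psi(0)\le\Psi(-t_0)$. Finally, \eqref{eq:glue} and $b(0)=La(0)$ give $f(\by)\le2h+LV\le2\Psi(0)/a(0)$ at time $0$.
\end{proof}

We now check the schedules of Theorem~\ref{thm:acc}. For $t\le0$ we have $b\le La$, so $\lambda^2\ge La+b$. Also $2\nu a^2/\lambda\le\gamma a/2$, $a'=\gamma a/2$, $b'=2b$ and $b(0)=La(0)$. Thus \eqref{eq:schedule} holds. Since $a(-t_0)=1/L$ and $V=0$ initially,
\[
\Psi(-t_0)\le f(\bx^0)/L+B^2\le\tfrac32B^2.
\]
Lemma~\ref{lem:potential} gives $\E f(\by)\le3B^2/A$. The numbers $N_{\rm com}$ and $N_{\rm loc}$ of events are Poisson variables, with means at most
\[
\int_{-\infty}^0\sqrt b\,dt=\sqrt{LA},\qquad\int_{-\infty}^0\lambda\,dt=\frac{4\sqrt{2LA}}\gamma+\frac{8\nu A}{\gamma^2}.
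\]

To prove \eqref{eq:upper}, choose
\[
A=\min\Big\{\frac{R^2}{64L},\ \frac{\gamma^2T^2}{8192L},\ \frac{\gamma^2T}{128\nu}\Big\},
\]
omitting the last entry if $\nu=0$. If $LA\le1$, return $\bx^0$, whose loss is at most $3B^2/A$. Otherwise the two means are at most $R/8$ and $T/8$. Draw the event times in advance. Run the algorithm if $N_{\rm com}\le R/2$ and $N_{\rm loc}\le T/2$, and return $\bx^0$ if not.

In a run, end a round at each communication time, and also whenever the round already contains $K$ queries. Queries after the last communication do not affect $\by$ and are skipped. This takes at most $N_{\rm com}+N_{\rm loc}/K\le R$ rounds.

A Poisson variable of mean at most $M$ exceeds $4M$ with probability at most $e^{(e-1)M-4M}\le e^{-2M}$. So we return $\bx^0$ with probability at most $2e^{-R/4}$, and
\[
\E f(\hat\bx)\le\frac{3B^2}A+LB^2e^{-R/4}\le\frac{3B^2}A+\frac{9LB^2}{R^2}.
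\]
This proves \eqref{eq:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:merge} and Corollary~\ref{cor:star}}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
We have $b\le\kappa\le La$, $a'=-\beta a$ and $b'=2b$, with $b(0)=La(0)$. So \eqref{eq:schedule} holds with $\nu=0$. At the start, $b=1$ and $ah\le B^2$. By \eqref{eq:var},
\[
\Psi(-t_0)\le B^2+\avg\|\bu_i-\bx^*\|^2\le2B^2.
\]
Lemma~\ref{lem:potential} gives $\E f(\by)\le4\epsilon$. The expected numbers of events are $\int_{-t_0}^0\sqrt b\le\sqrt\kappa$ and $\int_{-t_0}^0\lambda\le t_0\sqrt2\,\kappa^{1/2+\beta/4}\le\kappa^{1/2+\beta/4}\log\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:star}]
By compactness, it suffices to find a finite $\beta$ for each node $i$ in a neighborhood of each $\bx'\in\mathcal B_{3B}$. If $f_i(\bx')>0$, continuity is enough.

Otherwise let $I=\{j:q_{ij}(\bx')=1\}$. The other margins exceed $1$ near $\bx'$. By (ii) and the inverse function theorem, the functions $(q_{ij})_{j\in I}$ are part of a bi-Lipschitz coordinate system on a small coordinate box around $\bx'$. For $\bx$ in this box, define $\mathbf p$ by raising to $1$ each coordinate $q_{ij}$ that is below $1$. Then $\mathbf p\in X_i$ and $\|\mathbf p-\bx\|\le C\sqrt{f_i(\bx)}$, for a constant $C$ depending on the box.

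If $q_{ij}(\bx)<1$, then $q_{ij}(\mathbf p)=1$. By (i), $q_{ij}\ge1$ on the segment from $\mathbf p$ to $\bx^*$, so $\langle\nabla q_{ij}(\mathbf p),\bx^*-\mathbf p\rangle\ge0$. This expression is locally Lipschitz in $\mathbf p$. Therefore $\langle\nabla q_{ij}(\bx),\bx^*-\bx\rangle\ge-C'\sqrt{f_i(\bx)}$ for another constant $C'$. By the Cauchy--Schwarz inequality,
\[
\langle\nabla f_i(\bx),\bx-\bx^*\rangle=\frac2{N_i}\sum_j(1-q_{ij}(\bx))_+\langle\nabla q_{ij}(\bx),\bx^*-\bx\rangle\ge-2C'f_i(\bx).
\]
This proves the first claim.

Let $\tilde f_i=\mathcal E_{L,B}f_i$, with average $\tilde f$. Node $i$ can compute $\nabla\tilde f_i$ from $f_i$ and $\nabla f_i$. By Proposition~\ref{prop:extend}, Theorem~\ref{thm:merge} applies to these functions with $(\Lambda L,2B,\epsilon/4)$ in place of $(L,B,\epsilon)$. It returns $\by$ with $\E\tilde f(\by)\le\epsilon$ at the stated cost. Set $\hat\bx=\by$ if $\by\in\mathcal B_{3B}$, and $\hat\bx=\bx^0$ otherwise. In both cases $f(\hat\bx)\le\tilde f(\by)$.
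\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We construct a chain whose coordinates must be discovered in order, and then bound the number of coordinates that an algorithm can discover.

\paragraph{The chain.}
Fix integers $k,m\ge1$, and put $J=km$ and $\delta=1/(32m)$. Define even functions $\ell$ and $\phi$ by $\ell(0)=\phi(0)=0$ and, for $t\ge0$,
\[
\ell'(t)=\min\{(t-2\delta)_+,\,1/m\},\qquad\phi'(t)=\big(\min\{t,\,\tfrac12-t\}\big)_+.
\]
Both are $1$-smooth. The function $\phi$ equals $t^2/2$ for $|t|\le1/4$ and equals its maximum $1/16$ for $|t|\ge1/2$. The function $\ell$ is convex and $(1/m)$-Lipschitz, vanishes on $[-2\delta,2\delta]$, and satisfies
\begin{equation}\label{eq:link}
\ell(t)\ge\alpha(|t|-2\delta)-\alpha^2/2\qquad\text{for }0\le\alpha\le1/m.
\end{equation}
For $u\in\R^{2J}$, with the convention $u_0=1$, let
\[
P(u)=\sum_{j=1}^{2J}\ell(u_j-u_{j-1}),\qquad Q(u)=\frac{\theta}{m^2}\sum_{j=1}^{2J}\phi(1-u_j),\qquad F=P+Q,
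\]
where $\theta=0$ if $k=1$ and $\theta=1$ otherwise. We call the $j$th term of $P$ \emph{link $j$}. The function $F$ is nonnegative and $5$-smooth, and it vanishes at the all-ones vector $\mathbf 1$.

\begin{lemma}\label{lem:chain}
The function $F$ satisfies \eqref{eq:qc} about $\mathbf 1$, with parameter $1$ if $k=1$ and $1/(65k)$ otherwise. If $|u_j|\le\delta$ for all $j>J$, then $F(u)\ge k/(16m)$.
\end{lemma}

\begin{proof}
For $k=1$, the first claim follows from convexity. Let $k\ge2$ and $v_j=1-u_j$, so that $v_0=0$. By convexity of $P$,
\[
D:=\langle\nabla F(u),u-\mathbf 1\rangle\ge P(u)+\frac1{m^2}\sum_jv_j\phi'(v_j),
\]
and all terms on the right are nonnegative. If all $|v_j|\le1/4$, then $D\ge F(u)$.

Otherwise let $j_2$ be the first index with $|v_{j_2}|>1/4$. Let $j_1$ be the last index before it with $|v_{j_1}|\le1/8$. Every index strictly between them has $v_j\phi'(v_j)\ge1/64$. If $j_2-j_1>m$, this gives $D\ge1/(64m)$. If $j_2-j_1\le m$, apply \eqref{eq:link} with $\alpha=1/(16m)$ to links $j_1+1,\dots,j_2$. This gives
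\[
D\ge\alpha\Big(\frac18-2\delta m\Big)-\frac{m\alpha^2}2=\frac1{512m}.
\]
In both cases $Q\le k/(8m)\le64kD$. Hence $F\le65kD$.

For the second claim, if $k\ge2$, the last $J$ terms of $Q$ sum to $k/(16m)$. If $k=1$, apply \eqref{eq:link} with $\alpha=1/(4m)$ to all $2m$ links. Since $u_0-u_{2m}\ge1-\delta$, we obtain $P\ge\alpha(1-\delta-4\delta m)-m\alpha^2\ge1/(8m)$.
\end{proof}

We will use either $k=1$ or $k=k_\gamma:=\max\{1,\lfloor1/(65\gamma)\rfloor\}$. In both cases $F$ satisfies \eqref{eq:qc} with parameter $\gamma$. Note that $k_\gamma\ge1/(130\gamma)$.

\paragraph{Two instances.}
Let $U\in\R^{d\times2J}$ have uniformly random orthonormal columns $U_j$. For a function $H$ on $\R^{2J}$, put
\[
\widetilde H=\mathcal E_{5,\sqrt{2J}}(H\circ U^\top).
\]
We work with these normalized functions, whose minimizer is $U\mathbf 1$. The actual loss associated with $H$ is
\begin{equation}\label{eq:scale}
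\bx\mapsto\frac{Ls^2}{5\Lambda}\widetilde H(\bx/s),\qquad s=\frac B{\sqrt{2J}}.
\end{equation}

In the \emph{identical instance}, every node has $H=F$. By Proposition~\ref{prop:extend} and Lemma~\ref{lem:chain}, it satisfies Assumptions~\ref{as:smooth} and~\ref{as:qc}.

In the \emph{split instance}, write $P=P_{\rm odd}+P_{\rm even}$ according to the parity of the links. Give $P_{\rm odd}+Q/2$ to $\lfloor n/2\rfloor$ nodes and $P_{\rm even}+Q/2$ to another $\lfloor n/2\rfloor$ nodes. A remaining node has the zero loss. The normalized average is $\frac{2\lfloor n/2\rfloor}n\widetilde{F/2}$, which satisfies \eqref{eq:qc} with parameter $\gamma$. Each local loss satisfies Assumption~\ref{as:smooth}, and satisfies \eqref{eq:qc} with parameter $0$. If $k=1$, it satisfies \eqref{eq:qc} with parameter $1$.

Define the progress of a point by $\pi(\bx)=\max\{j:|\langle U_j,\bx\rangle|>\delta\}$. Set $\pi(\bx)=0$ if there is no such $j$, or if $\|\bx\|\ge3\sqrt{2J}$. In the latter region every $\widetilde H$ equals $10\|\bx\|^2$. By Lemma~\ref{lem:chain} and Proposition~\ref{prop:extend}, $\pi(\bx)\le J$ implies $\widetilde F(\bx)\ge k/(16m)$ and $\widetilde{F/2}(\bx)\ge k/(32m)$. Since $2\lfloor n/2\rfloor/n\ge2/3$, both instances satisfy
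\begin{equation}\label{eq:gap}
\pi(\bx)\le J\quad\Longrightarrow\quad f(s\bx)\ge\frac{LB^2}{480\Lambda m^2}.
\end{equation}

\paragraph{A noisy oracle for the identical instance.}
Let $U^{(j)}$ be $U$ with the columns after the $j$th replaced by zero. Let $\Gamma_j(\bx)$ be the gradient of $\widetilde F$ computed with $U^{(j)}$ in place of $U$. We claim that if $\pi(\bx)\le j\le J$, then
\begin{equation}\label{eq:mask}
\nabla\widetilde F(\bx)=\Gamma_{j+1}(\bx),\qquad\|\Gamma_{j+1}(\bx)-\Gamma_j(\bx)\|\le2/m.
\end{equation}
This is immediate if $\|\bx\|\ge3\sqrt{2J}$. Otherwise put $u=U^\top\bx$. For each of the matrices $U$, $U^{(j+1)}$ and $U^{(j)}$, the links after $j+1$ have zero value and derivative, and the terms of $Q$ after $j$ are in their constant range. This proves the equality.

The two truncations differ only through $\ell(u_{j+1}-u_j)-\ell(-u_j)$. This difference has absolute value at most $\delta/m$ and gradient norm at most $1/m+\delta$. Since $\|\nabla\chi\|\le2$, the extended gradients differ by at most $1/m+\delta+2\delta/m\le2/m$. This proves \eqref{eq:mask}.

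Let $p=(1+\nu J/L)^{-1}$, and attach an independent coin $\xi\sim\mathrm{Bernoulli}(p)$ to each query. If $j=\pi(\bx)\le J$, the oracle returns
\[
\Gamma_j(\bx)+\frac\xi p\big(\Gamma_{j+1}(\bx)-\Gamma_j(\bx)\big).
\]
Otherwise it returns the exact gradient. By \eqref{eq:mask}, it is unbiased and has variance at most $4\nu J/(Lm^2)$. The variance is nonzero only where $\widetilde F\ge k/(16m)$. After the scaling \eqref{eq:scale}, the ratio of variance to loss is thus at most
\[
\frac L{5\Lambda}\cdot\frac{4\nu J}{Lm^2}\cdot\frac{16m}k=\frac{64\nu}{5\Lambda}\le2\nu.
\]
So Assumption~\ref{as:noise} holds. Exact gradients also satisfy it, for every $\nu$.

\paragraph{Undiscovered columns cannot be guessed.}
Condition on the seed of the algorithm and on all coins. These are independent of $U$. Treat the output as one more query, which needs no answer.

\begin{lemma}\label{lem:hidden}
Suppose that each query $q$, made at the normalized point $\bx_q$, can be assigned levels $j_q\le j_q^+\le J$ that do not depend on $U$, such that
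\begin{enumerate}
\item[(i)] $\bx_q$ depends only on answers to earlier queries $q'$ with $j_{q'}^+\le j_q$;
\item[(ii)] if $\pi(\bx_q)\le j_q$, the answer to $q$ is unchanged when $U$ is replaced by $U^{(j_q^+)}$.
\end{enumerate}
If $d\ge J+144(nT+1)J^2/\delta^2$, then the output has progress at most $J$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Consider an auxiliary run in which each query $q$ is answered using $U^{(j_q^+)}$. By (i) and induction, $\bx_q$ in this run is a function of the first $j_q$ columns. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-J$.

If $\|\bx_q\|\ge3\sqrt{2J}$, the progress is zero. Otherwise $\E\langle U_j,\bx_q\rangle^2\le18J/(d-J)$ for each $j>j_q$, conditionally on the first $j_q$ columns. Markov's inequality and a union bound over the columns give
\[
\Pr\big(\pi(\bx_q)>j_q\big)\le\frac{36J^2}{\delta^2(d-J)}.
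\]
So, with probability at least $3/4$, all $nT+1$ points satisfy $\pi(\bx_q)\le j_q$. On this event, (ii) and induction show that the auxiliary run coincides with the actual run.
\end{proof}

\paragraph{Assigning the levels.}
We use three assignments.

\emph{1. Minibatch methods on the identical instance, with exact gradients.} In round $r=1,\dots,R$, take $j_q=r-1$ and $j_q^+=r$. Give the output level $R$. By \eqref{eq:mask}, the lemma applies if $J\ge R$.

\emph{2. Any algorithm on the split instance, with exact gradients.} In round $r$, take $j_q=j_q^+=2r-1$ at nodes with the odd links, and $j_q=j_q^+=2r$ at the other nodes. Give the output level $2R$. No node holds the link $j_q+1$, so (ii) follows as in the proof of \eqref{eq:mask}. The lemma applies if $J\ge2R$.

\emph{3. Any algorithm on the identical instance, with the noisy oracle.} Let $Y_{ir}$ be the number of coins equal to $1$ at node $i$ in round $r$, and put $Z_r=\sum_{r'\le r}\max_iY_{ir'}$. For a query in round $r$, let $j_q$ be $Z_{r-1}$ plus the number of earlier successful coins of the same node in that round. Let $j_q^+=j_q+\xi_q$, and give the output level $Z_R$. The lemma applies whenever $Z_R\le J$.

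For the third assignment, we always have $Z_R\le T$ and $\E Z_R\le npT$. By Jensen's inequality,
\[
\E\max_iY_{ir}\le\log\big(n\,\E e^{Y_{1r}}\big)\le\log n+2pK,
\]
so also $\E Z_R\le R\log n+2pT$. For $\nu>0$ we have $p\le L/(\nu J)$. By Markov's inequality, $\Pr(Z_R\le J)\ge1/2$ as soon as $J$ is at least any one of
\begin{equation}\label{eq:thresholds}
T,\qquad\sqrt{2nTL/\nu},\qquad\max\big\{4R\log n,\ \sqrt{8TL/\nu}\big\}.
\end{equation}
If $\nu=0$, only the first threshold is needed.

\paragraph{Completing the proof.}
In each case the output has progress at most $J$ with probability at least $3/8$. By \eqref{eq:gap}, some fixed $U$ then gives expected error $\Omega(LB^2/m^2)$. To meet a requirement $J\ge J_0$, take $k=k_\gamma$ and $m=\lceil J_0/k\rceil\le1+130\gamma J_0$. The error is
\begin{equation}\label{eq:final}
\Omega\big(LB^2\min\{1,(\gamma J_0)^{-2}\}\big).
\end{equation}

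For (a), the three thresholds in \eqref{eq:thresholds} give the second, third and fourth terms of the sum, each capped at $LB^2$. The first term comes from the split instance with $k=1$ and $m=2R$, which satisfies Assumption~\ref{as:qc}. The largest of the four capped terms is at least a quarter of their capped sum. This proves (a).

For (b), use \eqref{eq:final} with the first assignment and $J_0=R$. For (c), use it with the second assignment and $J_0=2R$. In both parts, the noise term comes from the second threshold in \eqref{eq:thresholds}, since the identical instance belongs to both classes.\qed

\end{document}
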